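\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand\real{\mathbb{R}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand\smallmat[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand\ii{\mathrm{i}}
\newcommand\ee{\mathrm{e}}
\newcommand\cK{\mathcal{K}}
\newcommand\cO{\mathcal{O}}
\newcommand\cZ{\mathcal{Z}}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remm}{Remark}
\newtheorem{exx}{Example}
\newenvironment{rem}{\begin{remm}\rm}{\hfill$\circ$\end{remm}}
\newenvironment{example}{\begin{exx}\rm}{\hfill$\lrcorner$\end{exx}}

\begin{document}

\title{A sharp spectral threshold for global asymptotic stability
certificates of saturated linear feedbacks}
\author{Claude}
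\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the loops $\dot x=A_0x-B\sat(Kx)$, with symmetric decentralized
saturation, any number of inputs, and no eigenvalue of $A_0$ in the open right
half plane. In all sufficiently large orders, we determine the matrices $A_0$ for
which global asymptotic stability can always be certified. If $A_0$ has at most
one eigenvalue on the imaginary axis, counting multiplicity, then in any order
global asymptotic stability is equivalent to the existence of a strict Lyapunov
function that is a sign-indefinite quadratic form in the state and finitely many
auxiliary deadzones. If $A_0$ has two or more such eigenvalues and its order
exceeds a universal constant, then there is a multi-input matrix $B$ for which
some globally stabilizing gains admit no continuous, radially unbounded,
semialgebraic Lyapunov function, not even a weak one. With algebraic data, the set
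of globally stabilizing gains of this one plant is $\Pi^0_2$-complete, so that no
computable hierarchy of linear matrix inequalities characterizes it.
\end{abstract}

\section{Introduction}

A bounded input cannot globally stabilize a linear plant with an exponentially
unstable mode \cite{Sontag84}. When no such mode is present, saturated linear
feedback may still fail \cite{Fuller69}. A large literature is therefore devoted
to certifying that the origin of a given loop
\begin{equation}\label{eq:loop}
\dot x=f(x):=A_0x-B\sat(Kx),\qquad x\in\real^n,\quad K\in\real^{m\times n},
\end{equation}
is globally asymptotically stable (GAS). Here $\sat$ clips each component to
$[-1,1]$, and $\dz(u):=u-\sat(u)$. Borrowing the acronym for asymptotic null
controllability with bounded inputs, we call $A_0$ \emph{ANCBI} if none of its
eigenvalues has positive real part. We write $\nu(A_0)$ for the number of its
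eigenvalues on the imaginary axis, counted with algebraic multiplicity.

A successful family of certificates is
\begin{equation}\label{eq:form}
V(x)=\begin{bmatrix}x\\ \dz(\hat Kx)\end{bmatrix}^\top Q
\begin{bmatrix}x\\ \dz(\hat Kx)\end{bmatrix},
\end{equation}
with $\hat K=K$. It originates in \cite{PG01,DHTZ09}, and the matrix $Q$ may be
sign-indefinite \cite{QTVZ22}. Cristofaro and Zaccarian \cite{CZ26} recently showed
that these functions can certify GAS also when $\nu(A_0)>0$, where global
exponential stability is impossible. Their conditions are linear matrix
inequalities (LMIs), and are necessary and sufficient for the integrator, the
double integrator and the oscillator. This raises the question of how far such
exactness can be taken. For which matrices $A_0$ does every GAS loop have a
certificate, of the form \eqref{eq:form} or of any other verifiable kind?

To answer it, we call \eqref{eq:form} an \emph{extended form} for any symmetric $Q$
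and any matrix $\hat K$, which may have more rows than $K$. An extended form is a
\emph{strict certificate} for \eqref{eq:loop} if it is positive definite, radially
unbounded, and satisfies
\begin{equation}\label{eq:strict}
\nabla V(x)^\top f(x)\le-\min\{|x|^2,1\}\quad\text{for almost all }x\in\real^n .
\end{equation}

\begin{theo}\label{th:main}
There is an integer $n_0$ such that, for every ANCBI matrix $A_0$ of order
$n\ge n_0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\nu(A_0)\le1$.
\item[(ii)] For all $m$, $B$, $K$ such that \eqref{eq:loop} is GAS, there is a
strict certificate.
\item[(iii)] For all $m$, $B$, $K$ such that \eqref{eq:loop} is GAS, some
continuous, radially unbounded, semialgebraic function is nonincreasing along all
solutions.
\end{enumerate}
If $A_0$ has algebraic entries, they are also equivalent to the following.
\begin{enumerate}
\item[(iv)] The pairs $(B,K)$ with real algebraic entries for which
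\eqref{eq:loop} is GAS form a recursively enumerable set.
\end{enumerate}
Item (i) implies the other items without any restriction on $n$.
\end{theo}

Thus the boundary of certifiability differs from that of global exponential
stability. One integrator is harmless. Two integrators, one double integrator or
one oscillator, accompanied by sufficiently many other modes and inputs, defeat
every piecewise polynomial or rational Lyapunov function, with or without an
invariance principle. They also defeat every computable hierarchy of sufficient
conditions. This already happens in the class of plants treated in \cite{CZ26}.

The classical converse theorem \cite{Kurzweil} yields a smooth Lyapunov function
with no finite description. Finitely described functions are known to exist on
bounded regions for smooth exponentially stable systems \cite{Peet09}, and globally
for homogeneous systems \cite{AE20}. Neither result applies globally to
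\eqref{eq:loop}. Polynomial Lyapunov functions may fail to exist for polynomial
vector fields \cite{AKP11,ZZG26}, and we borrow from \cite{AKP11} the idea of
excluding Lyapunov functions by a large overshoot. On the algorithmic side, Blondel
et al.\ \cite{BBKT01}, answering a question of Sontag \cite{Sontag95}, proved that
GAS is undecidable for discrete-time saturated systems. Recent undecidability
results in continuous time concern polynomial vector fields \cite{Korda26,SLL26}
and ReLU Hawkes processes \cite{BK26}. Undecidability alone does not answer our
question: for homogeneous polynomial fields, GAS is undecidable \cite{SLL26} and
yet every GAS system has a rational Lyapunov function \cite{AE20}.

Section~\ref{sec:converse} proves the converse theorem for $\nu(A_0)\le1$.
Section~\ref{sec:guard} turns a system with state constraints into a loop that is
GAS if no solution respects the constraints forever. Section~\ref{sec:timer} shows
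that two critical modes can impose deadlines that are finite but arbitrarily long,
and Section~\ref{sec:machine} builds a computation that must meet them.
Section~\ref{sec:negative} derives the negative results and Theorem~\ref{th:main},
and Section~\ref{sec:conclusions} concludes.

{\bf Notation}. The Euclidean and maximum norms are $|\cdot|$ and
$|\cdot|_\infty$, and $J:=\smallmat{0&-1\\1&0}$. A \emph{network} is a finite sum
$x\mapsto\sum_jb_j\sat(k_j^\top x+\theta_j)$, with \emph{outer weights} $b_j$ and
\emph{inner weights} $k_j,\theta_j$. It is \emph{unbiased} if all $\theta_j$
vanish. Hence \eqref{eq:loop} is a linear field plus an unbiased network. A
continuous piecewise affine function of one variable, constant near $-\infty$ and
near $+\infty$, is a network, and an unbiased one if it is odd. We often use
\[
D(a,g):=\sat(a+g)+\sat(a-g),
\]
applied componentwise if $a$ is a vector. This function is even in $g$, is odd and
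nondecreasing in $a$, and satisfies
\begin{equation}\label{eq:D}
D(a,g)=0\ \text{ if }|g|\ge|a|+1,\qquad
|D(a,g)|\ge\min\{2|a|,1\}\ \text{ if }|g|\le\tfrac12 .
\end{equation}

\section{Sign-indefinite extended forms as converse certificates}
\label{sec:converse}

Extended forms are closed under linear combinations. They include the quadratic
forms, the products of two scalar unbiased networks, and the functions
$2\int_0^{k^\top x}\sat(s)\,ds=(k^\top x)^2-\dz(k^\top x)^2$. The next lemma, proven
in the appendix, gives approximations that are valid on the whole space.

\begin{lemma}\label{lem:approx}
Let $g:\real^p\to\real$ be smooth and compactly supported, and let $\delta>0$.
\begin{enumerate}
\item[(i)] If $g$ is odd, some unbiased network $G$ satisfies $|G-g|\le\delta$ and
$|\nabla G-\nabla g|\le\delta$ almost everywhere.
\item[(ii)] If $g$ is even, some linear combination $Y$ of functions
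$\int_0^{k^\top x}\sat(s)\,ds$ satisfies
$|\nabla Y(x)-\nabla g(x)|\le\delta\min\{|x|,1\}$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{theo}\label{th:converse}
Let $A_0$ be ANCBI with $\nu(A_0)\le1$. Then \eqref{eq:loop} is GAS if and only if
it has a strict certificate.
\end{theo}

\begin{proof}
An extended form is locally Lipschitz and $f$ is continuous. By mollification,
\eqref{eq:strict} then holds in integrated form along every solution, which proves
sufficiency.

Assume now GAS. Choose coordinates $x=(\xi,z)$ with $\xi\in\real$ and
$A_0=\diag(0,H)$, $H$ Hurwitz. If $\xi$ or $z$ is absent, the corresponding terms
below are omitted; in particular $u=0$ if $\nu(A_0)=0$. Let $H^\top P+PH=-2I$. As
the saturation is bounded, there is $\rho>0$ such that
\begin{equation}\label{eq:zdecay}
\tfrac{d}{dt}\,z^\top Pz\le-(1+|z|^2)\quad\text{whenever } z^\top Pz\ge\rho/2 .
\end{equation}
Set $\cZ:=\{z:z^\top Pz\le\rho\}$.

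\emph{Step 1: drift of the integrator.} There is $R\ge1$ such that, for $\xi\ge R$
and $z\in\cZ$, every saturation that depends on $\xi$ equals its limit as
$\xi\to+\infty$. Replacing those saturations by their limits gives a globally
Lipschitz system $\dot\xi=a(z)$, $\dot z=F(z)$, with $a$ bounded. The flow $\phi_t$
of $F$ leaves $\cZ$ forward invariant.

For each $z\in\cZ$ there is $t>0$ with $\int_0^ta(\phi_sz)\,ds<-1$, since otherwise
the solution of \eqref{eq:loop} from $(R+1,z)$ would keep $\xi\ge R$. By
compactness, these times can be taken bounded. Concatenating sufficiently many such
intervals, we find $T>0$ with $\int_0^Ta(\phi_sz)\,ds\le-1$ for all $z\in\cZ$. The
Lipschitz function $u_0(z):=\int_0^T(1-s/T)\,a(\phi_sz)\,ds$ satisfies, almost
everywhere,
\[
a(z)+\nabla u_0(z)^\top F(z)=\frac1T\int_0^Ta(\phi_sz)\,ds .
\]
Mollifying $u_0$ and cutting it off away from $\cZ$ gives a smooth, compactly
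supported $u$ with $a+\nabla u^\top F\le-1/(2T)$ on $\cZ$.

\emph{Step 2: a Lyapunov function near infinity.} Let $u_{\rm e}$ and $u_{\rm o}$
be the even and odd parts of $u$. Take a smooth odd function $\theta$ equal to $1$
on $[1,\infty)$. Take a smooth nondecreasing $\eta$ that vanishes on $[0,\rho/2]$
and has slope one on $[\rho,\infty)$. For $\gamma>0$, the function
\[
W(x):=\gamma\,\eta(z^\top Pz)+\int_0^\xi\theta(s)\,ds+u_{\rm e}(z)
+\theta(\xi)u_{\rm o}(z)
\]
is smooth and even, and grows at least linearly. For $\xi\ge R$ and $z\in\cZ$,
Step~1 and \eqref{eq:zdecay} give $\dot W\le-1/(2T)$. The same holds for
$\xi\le-R$, because $f$ is odd. The last three terms of $W$ have bounded
derivatives along $f$, so for large $\gamma$ they are dominated outside $\cZ$ by
the first one. Thus $\dot W\le-\alpha(1+|z|^2)$ outside $[-R,R]\times\cZ$. Here and
below, $\alpha>0$ is a constant that may be reduced from line to line.

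\emph{Step 3: gluing.} By \cite{Kurzweil}, GAS provides a smooth, positive definite,
radially unbounded $V_0$ with $\dot V_0<0$ off the origin. We symmetrize it to make
it even. The matrix $A_0-BK$ is Hurwitz. Adding to $V_0$ a local quadratic Lyapunov
function, smoothly flattened beyond a small level, we obtain
$\dot V_0\le-\alpha|x|^2$ near the origin.

Choose $w$ such that $W<w$ on $[-R,R]\times\cZ$. Take smooth nondecreasing functions
$\eta_1,\eta_2$ such that $\eta_1$ vanishes below $w$ and has slope one above $w+1$,
while $\eta_2$ has slope one on $V_0(\{W\le w+1\})$ and is eventually constant. Both
terms of $V_1:=\eta_1(W)+\eta_2(V_0)$ are nonincreasing along solutions, and
\begin{equation}\label{eq:V1}
\dot V_1\le-\alpha\min\{|x|^2,1+|z|^2\}.
\end{equation}
Moreover, $V_1-W$ is constant outside a compact set. Hence
\[
V_1=\text{const}+\gamma z^\top Pz+\int_0^\xi\theta(s)\,ds
+\theta(\xi)u_{\rm o}(z)+g_1(z)+g_2(x),
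\]
with $g_1$ and $g_2$ smooth, even and compactly supported.

\emph{Step 4: approximation.} Drop the constant, and replace $u_{\rm o},g_1,g_2$ by
their approximations from Lemma~\ref{lem:approx}. Replace $\theta$ on $[-1,1]$ by
its piecewise affine interpolant on a fine symmetric grid. The result is an extended
form $V$. Both factors of $\theta u_{\rm o}$, and their approximants, are bounded,
Lipschitz and zero at zero. So, for any $\delta>0$, we can achieve
$|\nabla V-\nabla V_1|\le\delta\min\{|x|,1\}$ almost everywhere.

Since $|f(x)|\le C\min\{|x|,1+|z|\}$ for some $C$, inequality \eqref{eq:V1} holds
almost everywhere for $V$, with $\alpha/2$, when $\delta$ is small. Rescaling $V$
gives \eqref{eq:strict}. The function $V$ is radially unbounded for small $\delta$,
because $V_1$ grows at least linearly. It is positive definite because it strictly
decreases to $V(0)=0$ along every nonzero solution.
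\end{proof}

\begin{rem}
For a fixed $\hat K$, the strict certificates form a convex set of matrices $Q$.
When $A_0$ is Hurwitz, the product $\theta u_{\rm o}$ is absent. The certificate
then has the structure used in \cite{CZ26}, with $Q$ block diagonal and its lower
block diagonal, so that only the auxiliary rows of $\hat K$ are new.
\end{rem}

\begin{example}\label{ex:slow}
Theorem~\ref{th:converse} fails for $A_0=\diag(0,0,-1)$. Noting that
$D(b,1)=2\sat(b/2)$, set $d(b,s):=D(b,s)-D(b,1)$ and consider the four-input loop
\[
\dot a=\sat(b/2),\qquad \dot b=-\sat(a)-d(b,s),\qquad \dot s=-s+\sat(a).
\]
We have $|d|\le2\,|1-|s||$. For $|s|\le1$ we have $b\,d\ge0$, with $d=0$ if
$|b|\ge2$ and $d=b$ if $|b|\le1-|s|$. The function
$\mathcal H:=\int_0^a\sat(r)\,dr+\int_0^b\sat(r/2)\,dr$ satisfies
$\dot{\mathcal H}=-\sat(b/2)\,d$. Hence $\mathcal H+2|\dz(s)|$ is nonincreasing,
and solutions are bounded. On a limit set, $|s|\le1$, $\mathcal H$ is constant and
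$d=0$. If $\mathcal H>0$ there, then $(a,b)$ circles the origin. This forces
$|s|<1$, and so $d\ne0$ just after $b$ vanishes, a contradiction. The linearization
is Hurwitz, so the loop is GAS.

Start from $(2R+1,0,1)$, with $R$ large. Whenever $\mathcal H\ge R$ and $|b|\le2$,
we have $|a|\ge R-1$. Then $\sat(a)$ has been constant for $R-2$ time units, or
since the start, and $1-|s|\le2\ee^{2-R}$. Thus $|\dot{\mathcal H}|\le4\ee^{2-R}$
until $\mathcal H$ reaches $R$, which takes a time exponential in $R$. A strict
certificate is $O(|x|^2)$ and would force entry into the unit ball in time $O(R^2)$.
\end{example}

Example~\ref{ex:slow} still yields to a weak Lyapunov function and the invariance
principle, which is the approach of \cite{CZ26}. The loops constructed next do not.

\section{From constrained systems to saturated feedbacks}
\label{sec:guard}

From now on, $A_c$ is one of the three matrices
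\begin{equation}\label{eq:Ac}
\smallmat{0&0\\0&0},\qquad J,\qquad \smallmat{0&1\\0&0}.
\end{equation}
We consider auxiliary systems
\begin{equation}\label{eq:aux}
\dot\xi=A_c\xi-\varepsilon\sat(\xi)+U(z),\qquad \dot z=F(\xi,z),\qquad
\xi\in\real^2,\ z\in\real^p .
\end{equation}
Here $\varepsilon\in(0,1]$, each of $U$ and $F$ is a network plus a linear function
of $z$, and all coefficients are rational. Biases are allowed, and no stability is
assumed. The next lemma adds an irreversible switch, which shuts \eqref{eq:aux} down
when $z$ leaves a prescribed set. A related shutdown device for ReLU dynamics
appears in \cite{BK26}.

\begin{lemma}\label{lem:switch}
Fix a compact set $\cK$ inside a bounded open set $\cO\subset\real^p$. From
\eqref{eq:aux} one can compute a loop \eqref{eq:loop} with rational data, state
$(\xi,z,\beta,\ell)$ and $A_0=\diag(A_c,-I_{p+2})$, with the following properties.
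\begin{enumerate}
\item[(i)] $B$ does not depend on the inner weights of $U$ and $F$.
\item[(ii)] As long as $z$ remains in $\cK$, a solution of \eqref{eq:aux} is the
$(\xi,z)$-part of a solution of the loop with $\beta=1$ and $2\le\ell\le3$.
\item[(iii)] If no solution of \eqref{eq:aux} has $z(t)\in\cO$ for all $t\ge0$, then
the loop is GAS.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an integer $\rho\ge1$ with $\cO\subset[-\rho,\rho]^p$. Fix a rational network
$E$ with $E\le-1$ on $\cK$ and $E\ge2$ outside $\cO$. Such a network exists. Indeed,
networks are dense in the continuous functions on a cube \cite{Cybenko}, so both
inequalities can be met on $[-\rho-1,\rho+1]^p$. One then adds a large multiple of
$\sum_i\min\{1,\max\{0,|z_i|-\rho\}\}$.

In the linear terms of $U$ and of $z+F$, replace $z$ by $\rho\sat(z/\rho)$. This
gives networks $U_0$ and $F_0$, and changes nothing on $\cO$. Let $y:=(z,\beta)$,
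and let a hat denote the unbiased network obtained by replacing every bias
$\theta_j$ with $\theta_j\beta$. Define
\[
G(\xi,y):=\begin{bmatrix}\hat F_0(\xi,y)\\ 4\sat(\beta/2)-\sat(2\beta)\end{bmatrix}.
\]
For $k=1,2$, let $\tau_k$ be the odd function with $\tau_k(s)=\max\{0,1-|s-k|\}$ for
$s\ge0$. The loop is
\begin{equation}\label{eq:switch}
\begin{aligned}
\dot\xi&=A_c\xi-\varepsilon\sat(\xi)+\hat U_0(y),\\
\dot y&=-y+G(\xi,y)-Z\,D(\Lambda y,\Gamma\ell),\\
\dot\ell&=-\ell-L\big(\hat E(y)
+M\,[\,2\sat(2\Gamma\ell)-\tau_2(\ell)-\tau_1(\beta)\,]\big),
\end{aligned}
\end{equation}
with the following integer constants. Using only the outer weights, choose
$Z>\max\{\rho,\sup|G|_\infty\}$ and $M\ge1+\sup|\hat E|$. Let $C_1\ge1$ bound the
rate of change of $E(z(t))$ when $|\dot z|_\infty\le2Z$, and choose $L>2C_1$. Set
$\Gamma:=\Lambda Z+1$, with $\Lambda$ chosen below. As $\Lambda$ and $\Gamma$ only
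enter inner weights, item (i) holds.

Since $D$ has the sign of its first argument, the set $\{|y|_\infty\le Z\}$ is
forward invariant and is reached in finite time. On this set, the term
$D(\Lambda y,\Gamma\ell)$ vanishes whenever $|\ell|\ge1$, by \eqref{eq:D}. Moreover,
\begin{equation}\label{eq:trap}
\tfrac{d}{dt}|\ell|\le-L\quad\text{if }\ \tfrac1{2\Gamma}\le|\ell|\le1
\ \text{ or }\ |\ell|\ge3 .
\end{equation}
If $z\in\cK$, $\beta=1$ and $\ell=2$, then $\dot\ell\ge L-2>0$. Together with
\eqref{eq:trap}, this proves item (ii), starting from $(\beta,\ell)=(1,2)$. For item
(iii), consider any solution of \eqref{eq:switch}.

\emph{Case 1: $|\ell(t)|>1$ for all $t$.} By symmetry and after a time shift, we may
assume $1<\ell\le3$ and $|y|_\infty\le Z$. Then
$\dot\beta=-\beta+4\sat(\beta/2)-\sat(2\beta)$ and
\[
\dot\ell\le-L\big(\hat E(y)+M[1-\tau_1(\beta)]\big).
\]
The equilibria of the $\beta$ equation are $0,\pm1,\pm3$, and $1$ is repelling.
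Unless $\beta\equiv1$, the limit of $\tau_1(\beta)$ is therefore nonpositive, and
eventually $\dot\ell\le-L/2$, which is impossible. So $\beta\equiv1$ and
$\dot\ell\le-LE(z)$. If $E(z)\ge2$ at some time, then $E(z)\ge1$ during the next
$1/C_1$ time units, and $\ell$ drops by more than $2$. This is impossible too. Thus
$z$ stays in $\cO$ and $(\xi,z)$ solves \eqref{eq:aux}, which the hypothesis of item
(iii) excludes.

\emph{Case 2: $|\ell(t)|\le1$ for some $t$.} By \eqref{eq:trap}, eventually
$|\Gamma\ell|\le\frac12$. Write $\|\cdot\|:=\limsup_{t\to\infty}|\cdot|_\infty$. Let
$C$ be such that $|\hat U_0|_\infty\le C|y|_\infty$ and
$|G|_\infty\le C(|\xi|_\infty+|y|_\infty)$. From \eqref{eq:D} and $\|G\|<Z$ we get
\begin{equation}\label{eq:gain1}
\|y\|\le\frac{\|G\|}{2\Lambda Z}\le\frac1{2\Lambda}.
\end{equation}
On the other hand, the system $\dot\xi=A_c\xi-\varepsilon\sat(\xi)+d$ satisfies
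\begin{equation}\label{eq:gain2}
\|d\|\le\varepsilon^2/4\quad\Longrightarrow\quad\|\xi\|\le2\varepsilon^{-2}\|d\| .
\end{equation}
For skew-symmetric $A_c$, this follows from
$\frac d{dt}|\xi|\le-\varepsilon\min\{|\xi|,1\}+|d|$. For the double integrator, it
follows from $\|\xi_2\|\le\|d\|/\varepsilon$ and
$\|\xi_1\|\le(\|\xi_2\|+\|d\|)/\varepsilon$. Take $\Lambda\ge2C\varepsilon^{-2}$
with $\Lambda Z\ge C(1+2C\varepsilon^{-2})$. Then \eqref{eq:gain1} and
\eqref{eq:gain2} give $\|y\|\le\frac12\|y\|$. Hence $y\to0$, then $\xi\to0$, and
finally $\ell\to0$.

It remains to ensure local stability. Near the origin, \eqref{eq:switch} is linear
and $D(\Lambda y,\Gamma\ell)=2\Lambda y$. The $(\xi,y)$ subsystem is Hurwitz for all
large $\Lambda$, because $A_c-\varepsilon I$ is Hurwitz, and it drives a stable
scalar equation for $\ell$. We increase $\Lambda$ until the Routh test is passed.
\end{proof}

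The special form of $A_0$ in Lemma~\ref{lem:switch} can be removed by means of
deadzones. Let $A_0$ be any ANCBI matrix with $\nu(A_0)\ge2$. It has an invariant
plane on which its eigenvalues are imaginary. After a change of coordinates and of
time scale, both algebraic if $A_0$ is, we may therefore assume
\begin{equation}\label{eq:normal}
A_0=\begin{bmatrix}A_c&A_{12}\\0&A_{22}\end{bmatrix}.
\end{equation}
Here $A_{22}$ is block upper triangular, with diagonal blocks of the form $-\alpha$
or $-\alpha I+\omega J$, where $\alpha\ge0$.

\begin{lemma}\label{lem:embed}
Let $G_1(\xi,y)$ and $G_2(\xi,y)$ be unbiased networks, with $y\in\real^{n-2}$ and
$|G_2|_\infty\le\frac12$. The system
\begin{equation}\label{eq:embed}
\dot\xi=A_c\xi+A_{12}\dz(y)+G_1,\qquad \dot y=A_{22}\dz(y)-\sat(y)+G_2
\end{equation}
is a loop \eqref{eq:loop} with open-loop matrix \eqref{eq:normal}. It coincides with
$\dot\xi=A_c\xi+G_1$, $\dot y=-y+G_2$ on $\{|y|_\infty\le1\}$, and it is GAS if and
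only if the latter loop is.
\end{lemma}

\begin{proof}
Only the last claim needs an argument. It suffices to show that all solutions of
both loops eventually remain in $\{|y|_\infty\le1\}$, which is clear for the second
loop. For \eqref{eq:embed}, the components $y'$ of the last diagonal block satisfy
$\frac d{dt}\frac12|\dz(y')|^2\le-\frac12|\dz(y')|$. So $\dz(y')$ vanishes after a
finite time. The same estimate then applies to the preceding block, and so on.
\end{proof}

\section{Timers from two critical modes}
\label{sec:timer}

This section contains the essential use of $\nu(A_0)\ge2$. We build a signal that
must leave each of four sets, but may take arbitrarily long to do so.

\begin{prop}\label{prop:timer}
For each $A_c$ in \eqref{eq:Ac}, there are a system of the form \eqref{eq:aux} with
state $(\xi,\zeta)$, compact sets $\cK_\kappa$ inside bounded open sets
$\cO_\kappa$, $\kappa=1,\dots,4$, and constants $C>0$, $\lambda>1$, such that the
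following hold.
\begin{enumerate}
\item[(i)] For each $\kappa$, no solution has $\zeta(t)\in\cO_\kappa$ for all
$t\ge0$.
\item[(ii)] For each $R\ge1$, there are a solution with $|\xi(0)|\le CR$, times
$0=t_0<t_1<\cdots$ and indices $\kappa_0,\kappa_1,\dots$ such that, for all $k$,
\[
t_{k+1}-t_k\ge R\lambda^k,\qquad |\xi(t_k)|\ge\lambda^k,\qquad
\zeta([t_k,t_{k+2}])\subset\cK_{\kappa_k}.
\]
\end{enumerate}
\end{prop}

The proof is divided between the next two subsections.

\subsection{Two integrators and the oscillator}

Identify $\real^2$ with $\mathbb C$, so that $A_c\xi=\ii\omega\xi$ with
$\omega\in\{0,1\}$. The map
\[
\Theta(\xi):=\frac14\int_0^{2\pi}\ee^{\ii\phi}\sat\big(\re(\ee^{-\ii\phi}\xi)\big)
\,d\phi=\varrho(|\xi|)\frac{\xi}{|\xi|}
\]
is $\frac\pi2$-Lipschitz, and $\varrho$ increases from $0$ to $1$. The total
variation of the integrand is bounded uniformly in $\xi$, so its Riemann sums
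converge uniformly on $\mathbb C$. Hence some rational network $\tilde\Theta$
satisfies $|\tilde\Theta-\Theta|\le\varepsilon:=10^{-2}$. Take $\zeta=(s,c)$ and
\[
\dot\xi=\ii\omega\xi-\varepsilon\sat(\xi)+(1+\ii)s,\qquad
\dot s=10^3(\tilde\Theta(\xi)-s),\qquad \dot c=\ii\omega c .
\]
With $r_\kappa:=\re(\ii^{-\kappa}s\bar c/|c|)$, define
\[
\cK_\kappa:=\{|s|\le2,\ |c|=1,\ r_\kappa\ge\tfrac13\},\quad
\cO_\kappa:=\{|s|<3,\ \tfrac12<|c|<2,\ r_\kappa>\tfrac14\}.
\]
Let $\eta:=\xi\bar c/|c|$. While $|s|<3$, the signal $\Theta(\xi)=\Theta(\eta)c/|c|$
moves at speed less than $8$. The inequality $|s-\Theta(\xi)|\le2\varepsilon$ is
thus reached in finite time and then preserved. From then on,
\begin{equation}\label{eq:eta}
|\dot\eta-(1+\ii)\Theta(\eta)|\le5\varepsilon,\qquad
|r_\kappa-\re(\ii^{-\kappa}\Theta(\eta))|\le2\varepsilon .
\end{equation}

If $\zeta$ stays in $\cO_\kappa$, then eventually $\eta$ stays in an open half
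plane, with $\varrho(|\eta|)\ge0.23$. By \eqref{eq:eta},
$\frac d{dt}\arg\eta\ge0.18/|\eta|$, while $|\eta|$ grows at most linearly. So
$\arg\eta$ is unbounded, a contradiction. This proves item (i).

For item (ii), start from $\xi=CR$, $s=\Theta(\xi)$, $c=1$, where $C\ge8$ and
$\varrho(C)\ge0.9$. By \eqref{eq:eta}, the radial and tangential velocities of
$\eta$ remain in $[\frac12,2]$. Let $t_k$ be the time at which $\arg\eta=k\pi/12$.
Then $|\eta(t_k)|\ge CR\,\ee^{k\pi/48}$ and
$t_{k+1}-t_k\ge\frac\pi{24}|\eta(t_k)|$. On $[t_k,t_{k+2}]$, the angle $\arg\eta$
stays within $\pi/3$ of a fixed multiple of $\pi/2$. The corresponding $r_\kappa$ is
then at least $0.45-2\varepsilon>\frac13$.

\subsection{The double integrator}

Take $\varepsilon=1$, $\zeta=(s_1,s_2)$ and
\begin{align*}
\dot\xi_1&=\xi_2-\sat(\xi_1), & \dot s_1&=-s_1+\sat(\xi_1),\\
\dot\xi_2&=-\sat(\xi_2)-5s_1+2s_2, & \dot s_2&=-s_2+\sat(\xi_2/100).
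\end{align*}
With $r_\kappa$ ranging over $\pm s_1,\pm s_2$, define
\[
\cK_\kappa:=\{|\zeta|_\infty\le1,\ r_\kappa\ge0.9\},\qquad
\cO_\kappa:=\{|\zeta|_\infty<1.1,\ r_\kappa>0.8\}.
\]

For item (i), assume $|\zeta|_\infty<1.1$ throughout. If $s_1>0.8$ from some time
on, then $\dot\xi_2\le-0.8$, so $\xi_1\to-\infty$ and $s_1\to-1$, a contradiction.
If $s_2>0.8$ forever, then $\xi_2>2$ forever. Indeed, $|\dot\xi_2|<9$, so
$\xi_2(t)\le2$ would give $s_2(t+2)\le0.2+0.9\,\ee^{-2}$. It follows that
$\xi_1\to+\infty$ and $s_1\to1$, which is the previous case. The other two cases are
symmetric.

For item (ii), start from $\xi=(0,v)$, with $v$ large and $|\zeta|_\infty\le1$. The
variable $w:=\xi_2-5s_1+2s_2$ stays within $7$ of $\xi_2$, and
\[
\dot w=-5\sat(\xi_1)-\sat(\xi_2)+2\sat(\xi_2/100).
\]
While $\xi_1\ge1$, we have $\dot w\le-2$, with $\dot w=-4$ for $w\ge107$ and
$\dot w=-6$ for $w\le-107$. Therefore $\xi_2=v-4t+O(1)$ up to time $v/4$, when
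$\xi_1=v^2/8+O(v)$. Afterwards $\xi_2=-6(t-v/4)+O(1)$. So $\xi_1$ returns to zero
after a further time $v/\sqrt{24}+O(1)$, with $\xi_2=-\sqrt{3/2}\,v+O(1)$. The
passages through $|\xi_1|\le1$ last $O(1/v)$ and do not affect these estimates.

Now take $\xi(0)=(0,CR)$ and $\zeta(0)=(1,1)$, with $C$ large, and iterate by
symmetry. Let $T_0=0,T_2,T_4,\dots$ be the zeros of $\xi_1$, and set
$v_l:=|\xi_2(T_{2l})|$ and $T_{2l+1}:=T_{2l}+v_l/4$. Then $v_l\ge1.2^{\,l}CR$. Both
$[T_{2l},T_{2l+1}]$ and $[T_{2l+1},T_{2l+2}]$ are longer than $v_l/5$, and
$|\xi|\ge v_l/2$ on them. Furthermore, $|s_1|\ge0.9$ except within a bounded time of
the $T_{2l}$, and $|s_2|\ge0.9$ except within a bounded time of the $T_{2l+1}$.

Obtain the times $t_k$ by cutting each $[T_j,T_{j+1}]$ into three equal parts. Each
interval $[t_k,t_{k+2}]$ is then far from all the $T_{2l}$ or far from all the
$T_{2l+1}$. Item (ii) follows with $\lambda=1.2^{1/6}$, and
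Proposition~\ref{prop:timer} is proven.

\section{A computation subject to the timer}
\label{sec:machine}

We now attach to the timer a machine that has to finish a job before each deadline.
Stacks are stored in real numbers, as in \cite{SS95}, and a sample-and-hold circuit
links discrete and continuous time, as in \cite{Branicky95}. Repeating a simulation
with an increasing step bound is a device from the study of mortality problems
\cite{KS07}.

\subsection{The machine}

Fix a standard numbering of Turing machines by $e\in\mathbb N$. Let
$\langle k\rangle$ be the word made of $k$ symbols $+1$ followed by one symbol $-1$.

A \emph{stack machine} is a finite directed graph without self-loops, acting on
finitely many stacks. Each stack holds a finite or infinite word over $\{\pm1\}$.
Each edge has one of four labels: $\mathrm{push}(i,a)$ prepends $a$ to stack $i$;
$\mathrm{pop}(i,a)$ requires stack $i$ to begin with $a$ and removes this symbol;
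$\mathrm{test}$ requires stack $1$ to begin with $\langle e\rangle$;
$\mathrm{idle}$ does nothing. A \emph{run} is a path, with arbitrary initial vertex
and stacks, along which all requirements are met.

Our machine is independent of $e$, except for the meaning of the test. It consists
of four copies of one graph, whose vertices have the \emph{colours} $1,\dots,4$.
Each copy has a home vertex, lying on a cycle of two idle edges. From home one may
also enter the following routine.
\begin{enumerate}
\item Take an idle edge and then a test edge.
\item Pop a word $\langle e\rangle\langle N\rangle\langle k\rangle$ from stack $1$,
copying it to work stacks.
\item Simulate Turing machine $e$ on input $N$ for $k$ steps. If it has halted, move
to a vertex with no outgoing edge.
\item Prepend $\langle e\rangle\langle N\rangle\langle k+1\rangle$ to stack $1$, and
move to the home vertex of any colour.
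\end{enumerate}
Since two stacks simulate a tape, a finite graph implements this routine. It takes
at most $C_e(N+k+1)^{C_e}$ steps, where $C_e$ denotes constants depending only on
$e$. It pushes its own end markers on the work stacks, so their earlier content is
irrelevant.

The colour changes only when the routine is completed. After the first visit to a
home vertex, successive executions read the same $N$ and increasing values of $k$.
Consequently,
\begin{equation}\label{eq:buchi}
\parbox{0.82\textwidth}{if some run changes colour infinitely often, then Turing
machine $e$ fails to halt on some input.}
\end{equation}
An infinite run alone would prove nothing, since it could pop an infinite word
forever. The timer serves to exclude such runs.

\subsection{Exact stacks and a generator of edge sequences}

For $a=\pm1$, let $h_a$ map $\sigma(-4)$ to $\sigma(4)$ along
$\dot\sigma=-3D(\sigma-a,t)$. It is an increasing homeomorphism of $\real$, and
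solutions move monotonically towards $a$. In particular,
$h_a([-1,1])\subset[-1,1]$. By \eqref{eq:D}, $h_a$ maps $\mathcal I:=(-2,2)$ into
$[a-\frac12,a+\frac12]$, so the two images are disjoint subsets of $\mathcal I$.
Since $D$ is even in $t$, the equation $\dot\sigma=+3D(\sigma-a,t)$ produces
\emph{exactly} $h_a^{-1}$.

Define the word stored by $\sigma\in\mathcal I$ recursively. If $\sigma=h_a(\sigma')$
with $\sigma'\in\mathcal I$, it is $a$ followed by the word stored by $\sigma'$.
Otherwise it is empty. For a finite word $w=a_1\cdots a_k$, write
$h_w:=h_{a_1}\circ\dots\circ h_{a_k}$. The images of $\pm1$ and $\pm2$ under
$h_{\langle e\rangle}$ are four distinct real numbers, computable from $e$. We can
thus compute a rational trapezoid
\[
T_e(\sigma)=\tfrac12\sat(k_1\sigma+\theta_1)-\tfrac12\sat(k_2\sigma+\theta_2)\in[0,1]
\]
that equals $1$ on $h_{\langle e\rangle}([-1,1])$ and $0$ outside
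$h_{\langle e\rangle}(\mathcal I)$.

Let $\mathcal E$ be the set of edges. Choose disjoint, nondegenerate, closed
intervals $I_b\subset[-1,1]$ with rational endpoints, one for each
$b\in\{\pm1\}^{\mathcal E}$. Let $S:\real\to[-1,1]^{\mathcal E}$ be a rational
network equal to $b$ on a neighborhood of each $I_b$. Let $\varphi:\real\to[-2,2]$
be a rational network with values $-2$ and $2$ at the two endpoints of each $I_b$.
With $\vartheta\in\real^2$ and one \emph{gate} $g_j$ for each edge $j$, consider
\begin{equation}\label{eq:gen}
\begin{aligned}
\dot\vartheta&=\tfrac15J\vartheta, &
\dot v_1&=-600\,D(v_1-v_2,600\,\vartheta_2),\\
\dot v_2&=-v_2+\varphi(v_1),\qquad &
\dot g_j&=S_j(v_1)-5\dz(g_j/5).
\end{aligned}
\end{equation}
We call $[5\pi k,5\pi(k+1)]$ the $k$th \emph{slot}.

\begin{lemma}\label{lem:gen}
For each sequence of edges $j_0,j_1,\dots$, system \eqref{eq:gen} has a solution
with $|\vartheta|=1$, $|v|_\infty\le2$ and $|g|_\infty\le6$ that behaves as follows.
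During slot $k$, the gate $g_{j_k}$ crosses $(-5,5)$ exactly once, no other gate
enters $(-5,5)$, and $v_1\in\bigcup_bI_b$ throughout the crossing.
\end{lemma}

\begin{proof}
The three bounds define a forward invariant set. Call the last $0.1$ time units of a
slot its \emph{window}. Choose the phase of $\vartheta$ so that $\vartheta_2$
vanishes at the midpoints of the windows. Outside the windows,
$|600\,\vartheta_2|\ge5$. Hence $v_1$ has a constant value $v^k$ in slot $k$ until
the window opens.

At that time $|v_2-\varphi(v^k)|\le4\ee^{-15}$. Since $|\dot v_2|\le4$, we have
$|v_2-\varphi(v^k)|\le\frac12$ throughout the window. Meanwhile $v_1$ moves towards
$v_2$, and $|600\,\vartheta_2|\le\frac12$ for at least $1/120$ time units. By
\eqref{eq:D},
\[
|v^{k+1}-\varphi(v^k)|\le1 .
\]
Fix $v_2(0)=0$, so that each $v^k$ is a continuous function of $v^0$. If $v^k$ maps
a compact interval onto some $I_b$, then the image of this interval under $v^{k+1}$
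contains $[-1,1]$. So $v^{k+1}$ maps a compact subinterval onto any prescribed
$I_{b'}$. By nested intervals, for every sequence $b^0,b^1,\dots$ some $v^0$ gives
$v^k\in I_{b^k}$ for all $k$.

Fix $b^{-1}$, let $b^k$ differ from $b^{k-1}$ only in entry $j_k$, and set
$g(0)=6b^{-1}$. Before the window of slot $k$, each $g_j$ moves monotonically
towards $6b^k_j$ for more than $15$ time units, which gives $b^k_jg_j\ge5.9$. During
the window it moves by at most $0.2$. The claims follow.
\end{proof}

\subsection{The complete constrained system}

Add to \eqref{eq:gen} a variable $\sigma_i$ for each stack, a variable $q_u$ for
each vertex $u$, and a scalar $\mu$, with dynamics
\begin{equation}\label{eq:mach}
\begin{aligned}
\dot\sigma_i&=3\sum_{a=\pm1}\Big(\sum_{j:\,\mathrm{pop}(i,a)}D(\sigma_i-a,g_j)
-\sum_{j:\,\mathrm{push}(i,a)}D(\sigma_i-a,g_j)\Big),\\
\dot q_u&=\frac14\sum_{j\text{ entering }u}D(1,g_j)
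-\frac14\sum_{j\text{ leaving }u}D(1,g_j),\\
\dot\mu&=-\mu+T_e(\sigma_1).
\end{aligned}
\end{equation}
Together with the timer of Proposition~\ref{prop:timer}, these equations form a
system $\Sigma_e$ of the form \eqref{eq:aux}, with
$z=(\zeta,\vartheta,v,g,\sigma,q,\mu)$. Only the inner weights of $T_e$ depend
on $e$.

Suppose that $|\sigma|_\infty<2$. By \eqref{eq:D}, gates outside $(-4,4)$ have no
effect in \eqref{eq:mach}. Suppose that a single gate $g_j$ crosses $[-4,4]$ at unit
speed, in either direction. Since $\int D(1,g)\,dg=4$, exactly one unit of $q$ moves
from the tail of $j$ to its head. Moreover, $\sigma_i$ is mapped by $h_a$ if $j$ is
labelled $\mathrm{push}(i,a)$, is mapped by $h_a^{-1}$ if $j$ is labelled
$\mathrm{pop}(i,a)$, and stays constant otherwise.

The timer and the machine interact only through the constraints. Let $\cK$ be the
compact set defined by the following conditions.
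\begin{enumerate}
\item[(K1)] $|\vartheta|=1$, $|v|_\infty\le2$, $|g|_\infty\le6$,
$|\sigma|_\infty\le1$, $0\le\mu\le1$, and $q\in\Delta$. Here $\Delta$ is the set of
probability vectors with at most two nonzero entries.
\item[(K2)] At most one gate lies in $(-5,5)$. If $g_j$ does, then
$v_1\in\bigcup_bI_b$, and $\mu\ge0.9$ when $j$ is a test edge.
\item[(K3)] If $q_u>0$ and $u$ has colour $\kappa$, then $\zeta\in\cK_\kappa$.
\end{enumerate}
Let $\cO$ be a bounded open neighborhood of $\cK$, so small that the following hold
on it.
\begin{enumerate}
\item[(O1)] $|\sigma|_\infty<2$, $|\mu|<2$, and $|q-q'|_\infty<\frac14$ for some
$q'\in\Delta$.
\item[(O2)] At most one gate lies in $[-4,4]$. If $g_j$ does, then
$S_j(v_1)=\pm1$, and $\mu>\frac12$ when $j$ is a test edge.
\item[(O3)] If $q_u\ge\frac14$ and $u$ has colour $\kappa$, then
$\zeta\in\cO_\kappa$.
\end{enumerate}
Neither set depends on $e$.

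\begin{prop}\label{prop:sim}
The systems $\Sigma_e$ have the following properties.
\begin{enumerate}
\item[(i)] If some solution has $z(t)\in\cO$ for all $t\ge0$, then Turing machine
$e$ fails to halt on some input.
\item[(ii)] If machine $e$ fails to halt on some input, then some solution has
$z(t)\in\cK$ for all $t\ge0$.
\item[(iii)] If machine $e$ does not halt on input $N$ within $k_*$ steps, then some
solution with $|\xi(0)|\le C_e(N+1)^{C_e}$ keeps $z\in\cK$ up to a time at which
$|\xi|\ge\lambda^{k_*}$.
\end{enumerate}
\end{prop}

\begin{proof}
We begin with item (i). By (O2), $\dot g_j=\pm1$ whenever $|g_j|\le4$, and
$\dot g_j$ is continuous. Apart from one that may be in progress at $t=0$, the
visits of the gates to $[-4,4]$ are therefore disjoint, complete crossings at unit
speed. They define a finite or infinite sequence of edges. We claim that it is a
run.

By (O1), all entries of $q$ exceed $-\frac14$, at least one exceeds $\frac14$, and
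at most one exceeds $\frac34$. A crossing transfers one unit. So the entry of its
tail exceeds $\frac34$ before it, and the entry of its head exceeds $\frac34$ after
it. Hence the edges form a path. All $\sigma_i$ remain in $\mathcal I$, so pushes
and pops act correctly on the stored words, and every pop finds the required symbol.
During a test, $\sigma_1$ is constant for $8$ time units. If $T_e(\sigma_1)$ were
zero, $\mu$ would fall below $2\ee^{-8}$, against (O2). So the word stored by
$\sigma_1$ begins with $\langle e\rangle$, and the claim holds.

Suppose that the run is finite or changes colour finitely often. Then there is a
colour $\kappa$ such that, at all large times, some vertex of colour $\kappa$ has
$q_u>\frac14$. For a finite run, this holds because $q$ is eventually constant. For
an infinite run, note that during a crossing the entries of the tail and the head
add up to more than $\frac12$. By (O3), $\zeta$ eventually stays in $\cO_\kappa$,
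contradicting item (i) of Proposition~\ref{prop:timer}. We conclude by
\eqref{eq:buchi}.

For items (ii) and (iii), let $N$ be the input in question. Choose $R\ge1$,
polynomially bounded in $N$, such that for every $k$ the time $R\lambda^k$ exceeds
that of the routine on $(e,N,k)$, at one step per slot, by two slots. Take the timer
solution given by item (ii) of Proposition~\ref{prop:timer}.

Consider the run that starts at the home of colour $\kappa_0$, with
$\langle e\rangle\langle N\rangle\langle0\rangle$ on stack $1$ and the other stacks
empty. It takes one step per slot. It executes the routine with counter $k$ inside
$[t_{k+1},t_{k+2}]$, ending at the home of colour $\kappa_{k+1}$, and it idles at
all other times. This is possible for all $k$ in item (ii), and for $k\le k_*$ in
item (iii). In the latter case, extend the edge sequence arbitrarily.

Realize the edges by Lemma~\ref{lem:gen}. Start with $q$ concentrated at the initial
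vertex, $\mu=0$, and $\sigma_i=h_{w_i}(0)$, where $w_i$ is the content of stack $i$.
The last identity then holds after each step, and (K1) holds. Every test follows an
idle slot during which $T_e(\sigma_1)=1$, so (K2) holds. The stay in colour
$\kappa_k$ is contained in $[t_k,t_{k+2}]$, which gives (K3). Thus $z\in\cK$ forever
in item (ii), and on $[0,t_{k_*}]$ in item (iii).
\end{proof}

\section{Globally stable feedbacks without certificates}
\label{sec:negative}

Define the overshoot of \eqref{eq:loop} as
$\Omega(r):=\sup\{|x(t)|:|x(0)|\le r,\ t\ge0\}$. Recall that a set is $\Pi^0_2$ if
membership has the form $\forall r\,\exists s\,P$, with $r,s$ integers and $P$
decidable. It is $\Pi^0_2$-complete if, in addition, every $\Pi^0_2$ set reduces to
it by a computable map. Such a set is not recursively enumerable. The set of Turing
machines that halt on all inputs is $\Pi^0_2$-complete \cite{Soare}.

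\begin{theo}\label{th:negative}
There are integers $n_0$ and $m_0$ with the following property. For every ANCBI
matrix $A_0$ of order $n\ge n_0$ with $\nu(A_0)\ge2$, there is a matrix
$B\in\real^{n\times m}$, with $m\le n+m_0$, such that the following hold.
\begin{enumerate}
\item[(i)] For every computable $\Phi:\mathbb N\to\mathbb N$, some gain $K$ makes
\eqref{eq:loop} GAS with $\Omega(r)\ge\Phi(r)$ for all large integers $r$.
\item[(ii)] Some gain $K$ makes \eqref{eq:loop} GAS, although no continuous,
radially unbounded, semialgebraic function is nonincreasing along all solutions.
\item[(iii)] If $A_0$ has algebraic entries, then so does $B$, and the set of real
algebraic gains $K$ that make \eqref{eq:loop} GAS is $\Pi^0_2$-complete.
\end{enumerate}
\end{theo}

\begin{proof}
Let $n_0$ be $4$ plus the largest dimension of $z$ in $\Sigma_e$, over the three
matrices \eqref{eq:Ac}. Bring $A_0$ to the form \eqref{eq:normal}, and apply
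Lemma~\ref{lem:switch} to $\Sigma_e$. Append decoupled states $\dot y_i=-y_i$ to
reach order $n$. Divide all states other than $\xi$ by a large integer, independent
of $e$, so that the bound required by Lemma~\ref{lem:embed} holds and the solutions
in item (ii) of Lemma~\ref{lem:switch} lie in its unit cube. Lemma~\ref{lem:embed}
then gives a loop $(A_0,B,K_e)$, at the cost of $n-2$ further inputs. The matrix $B$
does not depend on $e$. For algebraic $A_0$, all data are algebraic and
$e\mapsto K_e$ is computable.

If machine $e$ halts on all inputs, this loop is GAS, by item (i) of
Proposition~\ref{prop:sim} and item (iii) of Lemma~\ref{lem:switch}. Otherwise, item
(ii) of each of these results gives a solution on which $\beta$ is a nonzero
constant. Hence
\begin{equation}\label{eq:reduction}
(A_0,B,K_e)\text{ is GAS}\iff\text{machine $e$ halts on all inputs}.
\end{equation}

For item (i), we may assume $\Phi$ strictly increasing. Let machine $e$ halt on each
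input $N$, but only after more than $\Phi(2^{N+1})$ steps. By item (iii) of
Proposition~\ref{prop:sim}, there is a constant $C$ such that
$\Omega(C(N+1)^C)\ge\lambda^{\Phi(2^{N+1})}/C$ for all $N$. For $2^N\le r<2^{N+1}$
and large $N$, we obtain $\Omega(r)\ge\lambda^{\Phi(r)}/C\ge\Phi(r)$.

For item (ii), take $\Phi(r)=2^r$. A function $V$ as in the statement would give
\begin{equation}\label{eq:overshoot}
\Omega(r)\le\max\Big\{|y|:\ V(y)\le\max_{|x|\le r}V(x)\Big\}.
\end{equation}
The right-hand side is a finite semialgebraic function of $r$. Any such function is
bounded by a power of $r$ for large $r$ \cite[\S2.6]{BCR}, a contradiction.

For item (iii), hardness is \eqref{eq:reduction}, and it remains to prove membership
in $\Pi^0_2$. One can decide whether $A_0-BK$ is Hurwitz, which is necessary for
GAS. If it is, one can compute a forward invariant open ellipsoid around the origin
on which the loop is linear. By compactness, GAS then means that for every integer
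$r$ there is an integer $T$ such that the time-$T$ flow maps $\{|x|\le r\}$ into
this ellipsoid. Since $f$ has a known global Lipschitz constant, this inclusion,
when true, can be verified by a finite computation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:converse} shows that (i) implies (ii). Item (ii) implies (iii),
because extended forms are continuous and semialgebraic. For each number of rows of
$\hat K$, the existence of a strict certificate is a first-order sentence over the
reals. With algebraic data it is decidable, by Tarski's theorem \cite{Tarski}.
Trying all numbers of rows shows that (ii) implies (iv). Finally, for $n\ge n_0$,
Theorem~\ref{th:negative} shows that (iii) and (iv) both fail when (i) does.
\end{proof}

\begin{coro}\label{cor:LMI}
Let $(A_0,B)$ be as in item (iii) of Theorem~\ref{th:negative}. Suppose that an
algorithm associates with each algebraic gain $K$ a sequence of LMIs with algebraic
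coefficients, the feasibility of any one of which implies GAS. Then some globally
stabilizing algebraic gain makes all these LMIs infeasible.
\end{coro}

\begin{proof}
Feasibility of each LMI is decidable \cite{Tarski}. If the conclusion failed, the
globally stabilizing algebraic gains would be recursively enumerable.
\end{proof}

\begin{rem}
For $A_0=0$ and for $A_0=\diag(A_c,-I)$, all the data in
Theorem~\ref{th:negative} can be taken rational. These matrices belong to the class
characterized in \cite[Prop.~1]{CZ26}. In the second case, one may append the states
$\dot w=-w-\sat(Kx)$ without feeding them back. This preserves the form of $A_0$ and
all the conclusions, and gives $B$ full column rank. The obstruction is therefore not
due to linearly dependent input directions.
\end{rem}

\begin{rem}
Exponentials and logarithms do not restore certificates. Every function of one
variable definable in the real exponential field is eventually bounded by an iterate
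of $\exp$ \cite{DM94}. Taking for $\Phi(r)$ a tower of twos of height $r$ and using
\eqref{eq:overshoot}, we see that item (ii) of Theorem~\ref{th:negative} extends to
functions definable in that field.
\end{rem}

\section{Conclusions}
\label{sec:conclusions}

For ANCBI matrices of sufficiently large order, and with no restriction on the
number of inputs, the number of imaginary eigenvalues decides whether GAS of a
saturated linear feedback can always be certified. With at most one, sign-indefinite
quadratic forms with auxiliary deadzones are necessary and sufficient, in every
order. With two or more, neither semialgebraic Lyapunov functions nor any computable
hierarchy of tests covers all GAS loops. The constants $n_0$ and $m_0$ come from a
universal machine and were not optimized. Our negative results make no claim about
single-input loops, nor about low orders beyond Example~\ref{ex:slow}.

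\appendix
\section*{Proof of Lemma~\ref{lem:approx}}

Let $\hat g$ be the Fourier transform of $g$. Fourier inversion in polar coordinates
gives the classical plane wave decomposition
\[
g(x)=\int_{|d|=1}\psi(d,d^\top x)\,\mathrm dS(d),\qquad
\psi(d,t):=\frac1{2(2\pi)^p}\int_\real|r|^{p-1}\hat g(rd)\,\ee^{\ii rt}\,dr ,
\]
with the counting measure on the sphere if $p=1$. The function $\psi$ is real and
has, in $t$, the parity of $g$. It is continuous, as are its first two derivatives
in $t$. By the Riemann--Lebesgue lemma and compactness of the sphere, all three tend
to zero as $|t|\to\infty$, uniformly in $d$.

We claim that the Riemann sums $\sum_js_j\psi(d_j,d_j^\top x)$ converge to $g$
uniformly on $\real^p$, together with their derivatives of order at most two. On
each ball, this follows from uniform continuity. Given $\eta>0$, take a ball
containing the support of $g$, so large that outside it $\psi$ and its two
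derivatives are smaller than $\eta$ whenever $|d_j^\top x|\ge\eta|x|$. When the mesh
is below $\eta$, the remaining terms come from cells in a band of width $O(\eta)$
around an equator. Their total weight is $O(\eta)$, which proves the claim. If $g$
is even, the gradient of the error vanishes at the origin, so it is also bounded by
an arbitrarily small multiple of $|x|$.

It remains to approximate one profile $\psi:=\psi(d_j,\cdot)$. Suppose that $\psi$
is odd. Multiply it by a wide even cutoff and interpolate on a fine symmetric grid.
The result is an odd, compactly supported, piecewise affine function, hence an
unbiased network. It approximates $\psi$ uniformly, together with its derivative.
This proves item (i).

If $\psi$ is even, apply the same procedure to the odd function $\psi'$. For any
$\eta>0$, we obtain an unbiased network $G$ with
$|G(t)-\psi'(t)|\le\eta\min\{|t|,1\}$. Its primitive $\int_0^tG(s)\,ds$ is a linear
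combination of functions $\int_0^{kt}\sat(s)\,ds$, which proves item (ii).
\hfill$\square$

\end{document}
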